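\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}_{\sigma}}
\newcommand{\LL}{\mathcal{L}_{\sigma}^{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title[Thresholds for a generic representer theorem]{Sharp smoothness thresholds for a generic representer theorem for one-layer ReLU networks on the sphere}
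\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the representer theorem for the integral RKBS extends from the empirical risk to a typical population risk. We consider ReLU networks with uniform inputs on $\Sd$, the squared loss, and targets in the Sobolev space $H^{s}$, $s\ge0$, that are orthogonal to the linear functions. In every dimension, the regularized solution is a finite network for a residual set of targets if and only if $1/2<s<2$. For $s\le 1/2$, a typical nonzero solution is given by an atomless measure on a set of dimension zero. For $s\ge2$, we construct an open set of targets whose solutions have a continuous part on a curve.
\end{abstract}
\maketitle

\section{Introduction}

The integral reproducing kernel Banach space (RKBS) $\F$ consists of the one-layer networks whose outer weights form a measure \citep{bach2017,bartolucci2023}. \citet[Theorem 4.4]{shin2024} wrote $\F$ as the sum of the $1$-norm RKBSs $\LL(\mu_i)$ over a maximal singular family $\{\mu_i\}_{i\in I}$. They also proved that the regularized population risk has a minimizer in $\F$, called a general solution (their Theorem 5.8). For the empirical risk, they used the representer theorem to reduce the problem to finitely many Dirac summands $\LL(\delta_{w})$ (their Theorem 5.12). They confined this reduction to the empirical risk because they knew no representer theorem for a general risk in a non-reflexive space.

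Such a reduction cannot hold for all distributions. For uniform inputs on a sphere and a large constant target, symmetry forces the solution to be a uniform mixture of neurons. However, this example might be an accident that a small perturbation removes. We therefore ask two questions:
\begin{itemize}
\item[(1)] Is the general solution a finite network for a typical target?
\item[(2)] If it is not, which summands of the decomposition does it need?
\end{itemize}

We study them for the ReLU activation without bias, uniform inputs on $\Sd$, the squared loss, and targets in $H^s(\Sd)$ that are orthogonal to the linear functions. ``Typical'' refers to Baire category. For every $d\ge1$ and every regularization parameter, there are three regimes (Theorem \ref{thm:main}).
\begin{itemize}
\item If $0\le s\le1/2$, the measure of a typical solution has no atom, and its support has Hausdorff dimension zero.
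\item If $1/2<s<2$, the solution is a finite network for an open dense set of targets.
\item If $s\ge2$, there is a nonempty open set of targets for which the measure has a nonzero part that is absolutely continuous with respect to arc length on a curve.
\end{itemize}
Thus smoothness first creates sparsity and then destroys it, and neither threshold depends on the dimension. Both endpoints are settled. For $d\ge2$, both outer regimes require summands $\LL(\mu_i)$ whose measures are neither atomic nor absolutely continuous (Proposition \ref{prop:summands}).

The main difficulty lies in the range $3/2\le s<2$. A single neuron does not belong to $H^s$ there, so we cannot discretize a solution and simply add the resulting error to the target. Instead we prove a growth estimate for solutions, based on the positivity of the fourth derivative of $|x|^3$ along every line. We then discretize at scales adapted to this estimate.

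\subsection{Related Work}
Representer theorems for finitely many observations rest on extreme point arguments \citep{boyer2019,bredies2020,bartolucci2023}. For the ReLU and a finite sample, \citet{delgrande2026} obtain finiteness from the piecewise linearity of the dual certificate. All these bounds on the width grow with the sample. For a general risk, representer theorems are known in Hilbert spaces and in reflexive Banach spaces \citep{steinwart2008,combettes2018}, but they do not concern finite width.

The closest work that we know is by \citet{pieper2020}. They proved that suitable nonconvex penalties give finite networks even for the population risk, and they reported numerical evidence that the convex penalty does not. Finiteness and nondegeneracy of the minimizer are assumed in the convergence theory of \citet{chizat2022}. The stability of a nondegenerate certificate is well known from \citet{duval2015}, and it gives the openness in our middle regime. To our knowledge, the density statement and the two outer regimes are new.

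We borrow several ideas. The category argument for rough targets follows the scheme of the Wonderland theorem of \citet{simon1995}. Our covering uses the greedy selection of Besicovitch and balls with thin boundaries, as in \citet{david2000}. The principle that the singularity of a kernel restricts the dimension of a minimizing measure appears in \citet{balague2013}, for a different class of energies.

\subsection{Organization}
Section 2 collects facts on Sobolev spaces and the ReLU kernel. Section 3 describes general solutions through their certificates. Section 4 treats the three regimes and ends with the main theorem. Section 5 applies it to the decomposition of $\F$ and to weight decay.

\section{Preliminaries and notations}

Fix $d\ge1$ and $\lambda>0$. Let $\tau$ be the uniform probability measure on $\Sd\subset\R^{d+1}$, and let $\sigma(x,w)=\max(x\cdot w,0)$ for $x,w\in\Sd$. The total variation of a measure $\mu$ is $\|\mu\|$, and $\mu=\mu^+-\mu^-$ is its Jordan decomposition.

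Let $\PP=\Sd/\{\pm1\}$, with geodesic distance $\theta$ and open balls $B(a,r)$. The angle at $a$ between the shortest geodesics to $z$ and to $b$ is $\angle_a(z,b)$. We identify even functions on $\Sd$ with functions on $\PP$, and even measures with their images on $\PP$. A number is dyadic if it equals $2^{-i}$ for an integer $i\ge0$. Sums over $R$ run over dyadic numbers. The constant $C$ may change from line to line.

\subsection{Sobolev spaces and bumps}
For $s\ge0$, put
\[
Y^s:=\Big\{y\in H^s(\Sd):\int y(x)\,x\,d\tau(x)=0\Big\},\qquad E^s:=H^{s+(d+3)/2}(\PP).
\]
By the Sobolev embedding, $E^s\subset C^i(\PP)$ if $s>i-3/2$.

Let $0<R\le1$. We call smooth functions $F_z$ on $\PP$, depending measurably on $z$, \emph{$R$-bumps} if $\supp F_z\subset B(z,20R)$ and $|\nabla^iF_z|\le C_iR^{-i}$ for all $i\ge0$. The constants $C_i$ must not depend on $z$ or $R$.

\begin{lemma}\label{lem:bump}
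Let $F_z$ be $R$-bumps, and let $\kappa$ be a positive measure with $\kappa(B(x,R))\le M$ for all $x\in\PP$. Then, for $s\ge0$,
\[
\Big\|\int F_z\,d\kappa(z)\Big\|_{E^s}\le C\,(M\|\kappa\|)^{1/2}R^{-s-3/2}.
\]
\end{lemma}
\begin{proof}
The integral $F$ satisfies $\|\nabla^iF\|_\infty\le CMR^{-i}$ and $\|\nabla^iF\|_1\le C\|\kappa\|R^{d-i}$. Hence $\|F\|_{H^i}\le C(M\|\kappa\|)^{1/2}R^{d/2-i}$ for all integers $i\ge0$. Interpolation gives the same bound for $i=s+(d+3)/2$.
\end{proof}

We also use the following standard fact. If $z\mapsto F_z$ is a continuous map from a compact metric space to a Banach space, then $\mu\mapsto\int F_z\,d\mu$ takes weak* convergent sequences to norm convergent sequences.

\subsection{The ReLU kernel}
Write $A\mu=\int\sigma(\cdot,w)\,d\mu(w)$, and $Ay=A(y\tau)$ for a function $y$. The operator $A$ acts on spherical harmonics of degree $l$ by a scalar. This scalar vanishes for odd $l\ge3$. For even $l$, it is nonzero and its modulus is comparable to $(1+l)^{-(d+3)/2}$ \citep[Appendix D]{bach2017}. Therefore $A$ is injective on even measures, it maps the even functions in $H^s$ isomorphically onto $E^s$, and
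\begin{equation}\label{eq:onto}
A:Y^s\to E^s\quad\text{is a bounded linear surjection.}
\end{equation}
For a measure $\mu$ on $\PP$, put $G\mu:=A(A\mu)=\int k(\cdot,z)\,d\mu(z)$. The kernel $k$ is the even part of the arc-cosine kernel of \citet{cho2009}:
\[
k(w,z)=c_d\big(\sin\theta+(\tfrac\pi2-\theta)\cos\theta\big),\qquad \theta=\theta(w,z),\quad c_d=\frac1{2\pi(d+1)}.
\]
It is smooth off the diagonal of $\PP\times\PP$. Its singular part is $q(\theta):=c_d(\sin\theta-\theta\cos\theta)\ge0$.

Given $a\in\PP$, we use stereographic coordinates $x\in\R^d$ on $O=B(a,1/2)$, normalized by $|x|=2\tan(\theta(a,x)/2)$. They are conformal and take geodesics through $a$ to lines through $0$. The chord $2\sin(\theta(x,z)/2)$ equals $|x-z|(1+|x|^2/4)^{-1/2}(1+|z|^2/4)^{-1/2}$. The function $q$ is an odd analytic function of the chord, with cubic leading term. Consequently
\[
k(x,z)=J(x)J(z)|x-z|^3+|x-z|^5b_1(x,z)+b_2(x,z)\qquad(x,z\in O),
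\]
where $J>0$, $b_1$ and $b_2$ are smooth. For $\mu$ compactly supported in $O$, we can thus write
\begin{equation}\label{eq:local}
G\mu=J\cdot\big(|\cdot|^3*(J\mu)+G_1\mu\big)\quad\text{on }O.
\end{equation}
Since $|x|^5\in C^4\cap H^{(d+7)/2}_{\rm loc}$, we have $G_1\mu\in C^4\cap H^{(d+7)/2}_{\rm loc}$. Moreover, $G_1$ takes weak* convergent sequences supported in a fixed compact subset of $O$ to convergent sequences in $H^{(d+7)/2}_{\rm loc}$.

For a unit vector $v$ and $x\ne0$, direct differentiation gives
\begin{equation}\label{eq:omega}
\partial_v^3|x|^3=\omega(v\cdot x/|x|),\qquad \omega(c):=9c-3c^3 .
\end{equation}
The function $\omega$ is odd and strictly increasing on $[-1,1]$, and $\omega(1)=6$.

Finally, fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put
\[
\chi_{z,R}=\chi(\theta(\cdot,z)/R),\qquad Q_{z,R}=q(\theta(\cdot,z))\,\chi_{z,R}.
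\]
Let $k_{z,R}=Q_{z,R}-Q_{z,R/2}$ for dyadic $R\le1/2$, and let $k_{z,1}=k(\cdot,z)-Q_{z,1/2}$. For dyadic $h\le1/2$,
\begin{equation}\label{eq:dyadic}
k(\cdot,z)=Q_{z,h}+\sum_{h<R\le1}k_{z,R},\qquad |\nabla_w^i\nabla_z^jk_{z,R}(w)|\le C_{ij}R^{3-i-j},
\end{equation}
and $k_{z,R}$ is supported in $B(z,2R)$. The function $Q_{z,R}(w)$ is $C^2$ in $(w,z)$, and it satisfies the same bounds off the diagonal for $i+j\le3$. Lemma \ref{lem:bump} gives $\|k_{z,R}\|_{E^s}\le CR^{3/2-s}$. Summing over $R$, we see that $z\mapsto k(\cdot,z)$ is continuous into $E^s$ for $s<3/2$.

\section{General solutions in the integral RKBS}

\subsection{Definition and certificate}
The integral RKBS is $\F=\{A\nu:\nu\in\mathcal M(\Sd)\}$, with the norm $\|f\|_{\F}=\inf\{\|\nu\|:A\nu=f\}$. For a probability measure $\pi$, the space $\LL(\pi)$ is defined in the same way, using only $\nu\ll\pi$. A \emph{finite network} is a function $A\nu$ with $\nu$ finitely supported.

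Consider a distribution with input marginal $\tau$, square integrable output and regression function $y$. We call $y$ the \emph{target}. Up to an additive constant, the regularized risk for the squared loss is
\begin{equation}\label{eq:risk}
\tfrac12\|f-y\|_{L^2(\tau)}^2+\lambda\|f\|_{\F}.
\end{equation}

\begin{proposition}\label{prop:cert}
Let $y\in Y^0$ and $\phi=Ay$. There is a unique measure $\mu$ on $\PP$ such that $\eta:=\phi-G\mu$ satisfies
\begin{equation}\label{eq:cert}
|\eta|\le\lambda\ \text{ on }\PP,\qquad \eta=\pm\lambda\ \text{ on }\supp\mu^\pm .
\end{equation}
The function $f_y:=A\mu$ is the unique minimizer of \eqref{eq:risk}, and $\|f_y\|_{\F}=\|\mu\|$. If $f_y=A\nu$ with $\nu\in\mathcal M(\Sd)$, then the image of $\nu$ on $\PP$ is $\mu$.
\end{proposition}
\begin{proof}
Let $\nu_e$ be the even part of a measure $\nu$. Since $\sigma(x,w)=\frac12|x\cdot w|+\frac12x\cdot w$, the function $A\nu-A\nu_e$ is linear. It is therefore orthogonal to $A\nu_e-y$. As $\|\nu_e\|\le\|\nu\|$, the problem reduces to minimizing $\frac12\|A\mu-y\|^2+\lambda\|\mu\|$ over even measures. A minimizer exists by weak* compactness. It is unique by strict convexity and the injectivity of $A$ on even measures, and the latter also gives the last assertion. The first order condition of this convex problem is $\|\eta\|_\infty\le\lambda$ and $\int\eta\,d\mu=\lambda\|\mu\|$, which is \eqref{eq:cert}.
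\end{proof}

We write $\mu_\phi$ (or $\mu_y$) for this measure, $\eta_\phi$ for its \emph{certificate}, and $K_\phi=\{|\eta_\phi|=\lambda\}$ for the \emph{contact set}. Thus $f_y$ is a finite network if and only if $\mu_y$ is finitely supported. We often use the proposition backwards: if $\eta$ and $\mu$ satisfy \eqref{eq:cert} and $\phi:=\eta+G\mu$ lies in $E^s$, then $\mu_\phi=\mu$ and $\eta_\phi=\eta$.

\subsection{Stability}

\begin{definition}
Let $s>1/2$. We call $\phi\in E^s$ \emph{nondegenerate} if the Hessian of $\eta_\phi$ is invertible at every point of $K_\phi$.
\end{definition}

In this case the points of the compact set $K_\phi$ are isolated critical points, so $K_\phi$ is finite.

\begin{lemma}\label{lem:stable}
Let $\phi_i\to\phi$ in $E^0$. Then $\mu_{\phi_i}\to\mu_\phi$ and $|\mu_{\phi_i}|\to|\mu_\phi|$ weak*, $G\mu_{\phi_i}\to G\mu_\phi$ in $C^2$, and each neighborhood of $K_\phi$ contains $K_{\phi_i}$ for large $i$. For $s>1/2$, the nondegenerate elements form an open subset of $E^s$.
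\end{lemma}
\begin{proof}
Write $\phi_i=Ay_i$ with even $y_i$ converging in $L^2$. Comparison with the zero measure gives $\lambda\|\mu_{\phi_i}\|\le\frac12\|y_i\|^2$. By lower semicontinuity, each weak* cluster point solves the limit problem, so it equals $\mu_\phi$. Hence $G\mu_{\phi_i}\to G\mu_\phi$ in $E^1\subset C^2$, and $\eta_{\phi_i}\to\eta_\phi$ uniformly. This gives the claim on contact sets. The identity $|\mu_\phi|=\lambda^{-1}\eta_\phi\mu_\phi$ gives the claim on $|\mu_\phi|$. If $\phi_i\to\phi$ in $E^s$ with $s>1/2$, the certificates converge in $C^2$, and openness follows.
\end{proof}

\section{Main Results}

\subsection{Growth of solutions for smooth targets}
In this subsection and the next, $\phi$ is smooth, $\mu=\mu_\phi$, $\eta=\eta_\phi$ and $S=\supp\mu^+$. For $0<\theta(a,b)\le1/4$, define
\[
V(a,b):=\big\{z\ne a:\ \theta(a,z)\le\theta(b,z),\ \ \theta(a,z)\le2\theta(a,b),\ \ \angle_a(z,b)\le3\pi/4\big\}.
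\]
The following lemma says that a second point of the support limits the mass near $a$, except at $a$ itself and in a backward cone.

\begin{lemma}\label{lem:cone}
For every $a\in S$ there is an integer $n(a)\ge1$ such that
\[
\mu^+(V(a,b))\le n(a)\,\theta(a,b)\qquad\text{for all }b\in S\text{ with }0<\theta(a,b)\le1/4.
\]
\end{lemma}
\begin{proof}
Constants may depend on $a$, so it suffices to consider $b$ close to $a$. Use stereographic coordinates at $a$, and let $U=(\lambda-\eta)/J\ge0$. Take a small ball $B$ about $a$ on which $\eta>0$, so that $\nu:=J\mu|_B$ is positive. By \eqref{eq:local},
\[
U=|\cdot|^3*\nu+\Phi\quad\text{near }0,\qquad\Phi\in C^4 .
\]
In particular, $D^2U$ is Lipschitz near $0$. Both $U$ and $\nabla U$ vanish on $S$, and $\mathsf H:=D^2U(0)$ is positive semidefinite.

For a unit vector $v$, let $u_v(t)=U(tv)$ and $c_z(t)=v\cdot(tv-z)/|tv-z|$, with $c_z(t)=0$ if $z=tv$. The function $c_z$ is nondecreasing, and it is strictly increasing if $z\notin\R v$. By \eqref{eq:omega}, for almost every small $t>0$,
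\begin{equation}\label{eq:third}
u_v'''(t)=\Theta(v)+\Delta_v(t)+O(t),
\end{equation}
where
\begin{align*}
\Theta(v)&=\partial_v^3\Phi(0)+6\nu(\{0\})+\int_{z\ne0}\omega(-v\cdot z/|z|)\,d\nu(z),\\
\Delta_v(t)&=\int_{z\ne0}\big[\omega(c_z(t))-\omega(c_z(0))\big]\,d\nu(z).
\end{align*}
The function $\Theta$ is Lipschitz. The function $\Delta_v$ is nonnegative and nondecreasing, and it tends to $0$ as $t\downarrow0$. If $\mathsf Hv=0$, then $u_v(t)=\Theta(v)t^3/6+o(t^3)$, so $\Theta(v)\ge0$.

Now let $b=\ell v\in S$ with $\ell>0$ small. From $\nabla U(0)=\nabla U(b)=0$ we get $|\mathsf Hv|\le C\ell$. Hence $v$ lies within $C\ell$ of a unit vector of $\ker\mathsf H$, and so $\Theta(v)\ge-C\ell$. (If $\mathsf H$ is invertible, no such $b$ exists.) Since $u_v''(0)\ge0$, Taylor's formula gives
\[
0=u_v(\ell)\ge\frac12\int_0^\ell(\ell-t)^2u_v'''(t)\,dt .
\]
By \eqref{eq:third}, $\int_0^\ell(\ell-t)^2\Delta_v(t)\,dt\le C\ell^4$. Monotonicity then gives $\Delta_v(3\ell/4)\le C\ell$.

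The chart distorts distances by a factor $1+o(1)$ near $a$. So for small $\ell$, each $z\in V(a,b)$ has the form $z=\ell re$ with
\[
|e|=1,\qquad 0\le r\le3,\qquad r\,e\cdot v\le2/3,\qquad e\cdot v\ge-1/\sqrt2 .
\]
At such a point, the integrand of $\Delta_v(3\ell/4)$ is
\[
\omega\Big(\frac{3/4-r\,e\cdot v}{|3v/4-re|}\Big)-\omega(-e\cdot v).
\]
This is a continuous function of $(r,e\cdot v)$ on a compact set. It is positive there: by inspection if $r=0$ or $e=v$, and by strict monotonicity of $c_z$ otherwise. It is thus bounded below by a positive absolute constant, and $\nu(V(a,b))\le C\ell$.
\end{proof}

The backward cone may carry heavy atoms, so Lemma \ref{lem:cone} does not bound the mass of a ball. It does bound the first moment along a sequence of scales.

\begin{lemma}\label{lem:scale}
For every $a\in S$ there are arbitrarily small dyadic $\rho$, with radii $r\in(\rho,2\rho)$, such that
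\begin{gather}
\int_{B(a,2\rho)}\theta(a,z)\,d\mu^+(z)\le160\,n(a)\rho^2,\label{eq:moment}\\
\mu^+\{z:r-R\le\theta(a,z)<r\}\le C\,n(a)R\qquad(0<R\le\rho/2),\label{eq:thin}
\end{gather}
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $n=n(a)$ and $m(t)=\int_{B(a,t)}\theta(a,z)\,d\mu^+$. We claim that $m(t)\le10nt^2$ for arbitrarily small $t$.

Suppose that $m(t)>10nt^2$ for all $t\le t_0$, where $t_0\le1/4$. We construct points $b_i\in S$ at distances $\ell_i=\theta(a,b_i)>0$, starting from any $b_0$ with $\ell_0\le t_0$. Given $b_i$, put
\[
\Pi_i=\{z:0<\theta(a,z)<\ell_i/2,\ \angle_a(z,b_i)>3\pi/4\}.
\]
The rest of $B(a,\ell_i/2)\setminus\{a\}$ lies in $V(a,b_i)$, so it contributes at most $n\ell_i^2/2$ to $m(\ell_i/2)$. Thus $\int_{\Pi_i}\theta(a,z)\,d\mu^+>2n\ell_i^2$, and we can choose $b_{i+1}\in S\cap\Pi_i$ with
\[
\ell_{i+1}\,\mu^+(\Pi_i)\ge2n\ell_i^2 .
\]
Let $i\ge1$ and $z\in\Pi_i$. Both $z$ and $b_{i-1}$ make an angle greater than $3\pi/4$ with $b_i$, so $\angle_a(z,b_{i-1})<\pi/2$. Hence $\Pi_i\subset V(a,b_{i-1})$ and $\mu^+(\Pi_i)\le n\ell_{i-1}$. It follows that $\ell_{i+1}/\ell_i\ge2\,\ell_i/\ell_{i-1}$ for all $i\ge1$. This contradicts $\ell_{i+1}/\ell_i\le1/2$, and the claim is proved.

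For $t$ as in the claim, the dyadic $\rho$ with $2\rho\le t<4\rho$ satisfies \eqref{eq:moment}. Let $\kappa$ be the image of $\theta(a,\cdot)\mu^+|_{B(a,2\rho)}$ under $\theta(a,\cdot)$. It is a measure on $\R$ of mass at most $160n\rho^2$. The weak type inequality for the maximal function gives $r\in(\rho,2\rho)$ with $\kappa([r-R,r+R])\le Cn\rho R$ for all $R>0$. This implies \eqref{eq:thin}, because $\theta(a,z)\ge\rho/2$ on the set considered there.
\end{proof}

\subsection{Density of finite solutions}
We now collapse $\mu^+$ to finitely many atoms. The resulting change of $G\mu^+$ need not lie in $E^s$. We split it into a small element of $E^s$, which goes into the target, and a nonnegative function $W$, which goes into the certificate.

\begin{proposition}[Discretization]\label{prop:disc}
Let $\phi$ be smooth, $1<s<2$ and $\varepsilon>0$. There are a finite set $Z\subset S$, a positive measure $\nu$ on $Z$, and a continuous function $0\le W\le\varepsilon$ such that $W$ vanishes on $Z$ and outside the $\varepsilon$-neighborhood of $S$, and
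\[
\|G\nu-G\mu^+-W\|_{E^s}\le\varepsilon .
\]
\end{proposition}
\begin{proof}
Constants depend only on $d$, $s$ and $\|\mu\|$. Let $\varepsilon_0>0$ be small.

\emph{Step 1: the atoms.} For each $a\in S$, choose $\rho(a)\le\varepsilon_02^{-n(a)}$ and $r(a)$ by Lemma \ref{lem:scale}. Select $a_1,a_2,\dots$ so that $a_j$ maximizes $\rho(\cdot)$ on $S\setminus\bigcup_{i<j}B_i$, where $B_i=B(a_i,r(a_i))$. The maximum exists because the values are dyadic. The numbers $\rho_j=\rho(a_j)$ do not increase, and
\begin{equation}\label{eq:sep}
\theta(a_i,a_j)>\max(\rho_i,\rho_j)\qquad(i\ne j).
\end{equation}
The selection stops after finitely many steps. Otherwise $\rho_j\to0$ by \eqref{eq:sep}, so the open balls $B_j$ cover $S$ by maximality. Finitely many of them would then cover $S$, a contradiction. Put
\[
Z=\{a_j\}_j,\qquad D_j=(S\cap B_j)\setminus\bigcup_{i<j}B_i,\qquad \nu=\sum_j\mu^+(D_j)\,\delta_{a_j}.
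\]

\emph{Step 2: the correction.} Let $z\in D_j$, and write $a=a_j$ and $h=\rho_j/8$. We split
\[
N_z:=Q_{a,h}-Q_{z,h}=T_z+W_z
\]
so that $T_z$ is smooth, $W_z\ge0$, and $W_z=0$ on $Z$.

Call $z$ \emph{near} if $\theta(a,z)\le h$. Then $N_z$ vanishes outside $B(a,2h)$, and $|\nabla^iN_z|\le C\theta(a,z)h^{2-i}$ for $i\le2$. Let $L_z$ be the first order Taylor polynomial of $N_z$ at $a$, in the coordinates $x$ centered at $a$. Then $|N_z-L_z|\le C'\theta(a,z)|x|^2$. Define
\[
T_z=\chi_{a,4h}\big(L_z-C'\theta(a,z)|x|^2\big),\qquad W_z=\chi_{a,4h}\big(N_z-L_z+C'\theta(a,z)|x|^2\big).
\]
Here $T_z$ is $\theta(a,z)h^2$ times an $h$-bump.

Call $z$ \emph{far} if $\theta(a,z)>h$. Then $z\notin Z$. Let $h(z)$ be the largest dyadic number with $h(z)\le h$ and $2h(z)\le\theta(z,Z)$. With a constant $C''$ such that $q(\theta)\le C''\theta^3$, define
\[
T_z=-\sum_{h(z)<R\le h}k_{z,R}-C''h(z)^3\chi_{z,2h(z)},\qquad
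W_z=Q_{a,h}+\big(C''h(z)^3\chi_{z,2h(z)}-Q_{z,h(z)}\big).
\]
Here $T_z$ is a sum, over $h(z)\le R\le h$, of $R^3$ times an $R$-bump.

In both cases $0\le W_z\le Ch^3$. Also, $W_z$ vanishes outside $B(a,3\rho_j)$, and it vanishes on $Z$ by \eqref{eq:sep} and the choice of $h(z)$. So $W=\int W_z\,d\mu^+(z)$ has the required properties if $\varepsilon_0$ is small. By \eqref{eq:dyadic},
\begin{equation}\label{eq:error}
G\nu-G\mu^+-W=\sum_j\int_{D_j}\Big(T_z+\sum_{\rho_j/8<R\le1}(k_{a_j,R}-k_{z,R})\Big)\,d\mu^+(z).
\end{equation}

Fix an integer $n$ and a dyadic $\rho$. Let $h=\rho/8$ and $\mathcal J=\{j:n(a_j)=n,\ \rho_j=\rho\}$. Let $\Psi_{n,\rho}$ be the part of \eqref{eq:error} with $j\in\mathcal J$. For $R>h$, the difference $k_{a_j,R}-k_{z,R}$ is $\theta(a_j,z)R^2$ times an $R$-bump. We regard the near terms $T_z$ as the case $R=h$. Then
\begin{equation}\label{eq:two}
\Psi_{n,\rho}=\sum_{h\le R\le1}\rho R^2\int F_{z,R}\,d\kappa+\sum_{R\le h}R^3\int\widetilde F_{z,R}\,d\kappa_R,
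\end{equation}
where $F_{z,R}$ and $\widetilde F_{z,R}$ are $R$-bumps. The measure $\kappa$ equals $\rho^{-1}\theta(a_j,\cdot)\mu^+$ on $D_j$ for $j\in\mathcal J$, and it vanishes elsewhere. The measure $\kappa_R$ is the restriction of $\mu^+$ to the far points $z$ of these cells with $h(z)\le R$. Both measures are at most $2\mu^+$.

\emph{Step 3: $\kappa(B(x,R))\le CnR$ for $R\ge h$.} Consider the centers $a_j$, $j\in\mathcal J$, whose cells meet $B(x,R)$. Their diameter is at most $2R+4\rho\le34R$. We may assume $34R\le1/4$, since otherwise $\|\kappa\|\le2\|\mu\|$ suffices. Let $p,p'$ be two of these centers at maximal distance.

By \eqref{eq:sep}, at most $C$ of the centers lie within $20\rho$ of $\{p,p'\}$. By \eqref{eq:moment}, their cells have total $\kappa$-mass at most $Cn\rho$.

Let $z$ belong to the cell of one of the remaining centers. Then $\theta(p,p')\ge20\rho$. By symmetry we may assume
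\[
18\rho\le\theta(p,z)\le\theta(p',z)\le\theta(p,p')+2\rho .
\]
The function $\theta(p',\cdot)$ is geodesically convex on $B(p',\pi/4)$, so
\[
\theta(p',z)\ge\theta(p,p')-\theta(p,z)\cos\angle_p(z,p').
\]
Thus $\cos\angle_p(z,p')\ge-1/9$, and $z\in V(p,p')$. All the remaining cells therefore lie in $V(p,p')\cup V(p',p)$. This set has mass at most $CnR$ by Lemma \ref{lem:cone}.

\emph{Step 4: $\kappa_R(B(x,R))\le CnR$ for $R\le h$.} The ball meets at most $C$ cells with $j\in\mathcal J$, so it suffices to bound $\kappa_R(D_j)$. If $R\ge h/4$, the far points of $D_j$ have mass at most $160n\rho^2/h\le CnR$ by \eqref{eq:moment}.

Let $R\le h/8$, and let $z\in D_j$ be far with $h(z)\le R$. Then $\theta(z,a_i)<4R\le h/2$ for some $i$. We have $i\ne j$ because $z$ is far. We cannot have $i<j$, because then $z\notin B_i$ and $\rho_i\ge\rho$. So $i>j$ and $a_i\notin B_j$, which gives $\theta(a_j,z)>r(a_j)-4R$. Now \eqref{eq:thin} gives the bound.

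\emph{Step 5: summation.} Applying Lemma \ref{lem:bump} to each term of \eqref{eq:two}, and using $1<s<2$, we obtain
\[
\|\Psi_{n,\rho}\|_{E^s}\le C\sqrt n\Big(\sum_{R\ge h}\rho R^{1-s}+\sum_{R\le h}R^{2-s}\Big)\le C\sqrt n\,\rho^{2-s}.
\]
The sum of these bounds over all $n$ and all dyadic $\rho\le\varepsilon_02^{-n}$ is at most $C\varepsilon_0^{2-s}$.
\end{proof}

\begin{proposition}\label{prop:dense}
For $1/2<s<2$, the nondegenerate elements form an open dense subset of $E^s$.
\end{proposition}
\begin{proof}
Openness is part of Lemma \ref{lem:stable}. For density, it suffices to approximate a smooth $\phi$, and we may assume $s>1$. Apply Proposition \ref{prop:disc} to $\phi$ and to $-\phi$. This gives $Z^\pm,\nu^\pm,W^\pm$ associated with $\mu^\pm$. Put
\[
\mu'=\nu^+-\nu^-,\qquad\eta'=\eta-W^++W^-,\qquad\phi'=\eta'+G\mu'.
\]
Then $\|\phi'-\phi\|_{E^s}\le2\varepsilon$, and in particular $\eta'\in C^2$. For small $\varepsilon$, we have $0\le W^\pm\le\lambda$, and $W^\pm$ is supported in $\{\pm\eta>0\}$. Hence $|\eta'|\le\lambda$, and $\eta'=\pm\lambda$ on $Z^\pm$.

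Choose a smooth function $\zeta$ that vanishes on $Z^+\cup Z^-$, such that $\pm\zeta$ is positive on $\{\pm\eta'\ge\lambda/2\}\setminus Z^\pm$ and has positive definite Hessian on $Z^\pm$. For small $\delta>0$, the pair $(\eta'-\delta\zeta,\mu')$ satisfies \eqref{eq:cert}. Its contact set is $Z^+\cup Z^-$, and the Hessians there are definite. So $\phi'-\delta\zeta$ is nondegenerate.
\end{proof}

\subsection{Rough targets}
When $E^s$ does not embed in $C^2$, a small perturbation can flatten the certificate near its extrema. The atoms can then be spread out.

\begin{proposition}\label{prop:rough}
Let $0\le s\le1/2$, and let $\pi$ be a probability measure on $\PP$. For a residual set of $\phi\in E^s$, the measure $\mu_\phi$ has no atom, and $K_\phi$ is a $\pi$-null set of Hausdorff dimension zero.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:dense}, the smooth nondegenerate functions are dense in $E^1$, and hence in $E^s$.

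Let $\mathcal U_n$ be the set of $\phi$ for which $K_\phi$ is covered by finitely many open balls whose radii satisfy $\sum r_i^{1/n}<1/n$ and whose union has $\pi$-measure less than $1/n$. This set is open by Lemma \ref{lem:stable}. It is dense, because an arbitrarily small rotation moves a finite contact set off the atoms of $\pi$.

Let $\mathcal U_n'$ be the set of $\phi$ with $|\mu_\phi|(\{w\})<1/n$ for all $w$. Its complement is closed, by Lemma \ref{lem:stable}, the compactness of $\PP$ and the portmanteau theorem. Every element of $\bigcap_n(\mathcal U_n\cap\mathcal U_n')$ has the stated properties. It remains to approximate a smooth nondegenerate $\phi$ in $E^{1/2}$ by functions with atomless solutions.

Let $a$ be an atom of $\mu=\mu_\phi$, of mass $m>0$, and let $\eta=\eta_\phi$. Near $a$ we have $\lambda-\eta=m\,q(\theta(\cdot,a))+g$, where $g$ is smooth, $g(a)=0$ and $\nabla g(a)=0$. For small dyadic $R$, put
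\[
v_R=(\lambda-\eta)\chi_{a,R}=m\sum_{R'\le R}k_{a,R'}+g\chi_{a,R}.
\]
The last term is $R^2$ times an $R$-bump. Lemma \ref{lem:bump} thus shows that $v_R$ is bounded in $E^{1/2}$. Since $v_R\to0$ uniformly, $v_R\to0$ weakly in $E^{1/2}$. By Mazur's lemma, there are finite convex combinations $v$ of the $v_R$ with arbitrarily small norm and support. They satisfy $\eta\le\eta+v\le\lambda$, and $\eta+v=\lambda$ near $a$.

Do this at every atom, with signs reversed at the negative ones. We obtain $\eta'$, close to $\eta$ in $E^{1/2}$, with $|\eta'|\le\lambda$ and $\eta'=\pm\lambda$ near $\supp\mu^\pm$. Let $\mu'$ be obtained by spreading each atom uniformly over a ball of radius $\delta$. For small $\delta$, the pair $(\eta',\mu')$ satisfies \eqref{eq:cert}. Moreover $G\mu'\to G\mu$ in $E^{1/2}$ as $\delta\to0$. So $\eta'+G\mu'$ is the required approximation.
\end{proof}

\subsection{A stable curve of neurons}
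We now construct the example for $s=2$. Write $x=(t,\xi)\in\R\times\R^{d-1}$. When $d=1$, the variable $\xi$ is absent and the curves below are segments.

Consider $\Gamma(t)=(t,\gamma(t))$ for $|t|\le1/4$, with $|\gamma'|\le1$ and $\Lip(\gamma')\le1$. Let $e(t,t')$ be the unit vector in the direction of $\int_0^1\Gamma'(t'+r(t-t'))\,dr$. Then
\begin{equation}\label{eq:chord}
\frac{\Gamma(t)-\Gamma(t')}{|\Gamma(t)-\Gamma(t')|}=\sgn(t-t')\,e(t,t'),\qquad \Lip(e)\le C\Lip(\gamma').
\end{equation}
The endpoint $s=2$ requires the following trace inequality, which we prove for completeness. Put $I=(-1/8,1/8)$.

\begin{lemma}\label{lem:trace}
For such a curve, $\|(v\circ\Gamma)'\|_{L^2(I)}\le C\|v\|_{H^{(d+1)/2}(\R^d)}$, where $C$ depends only on $d$.
\end{lemma}
\begin{proof}
The reproducing kernel of $H^{(d+1)/2}(\R^d)$ is a multiple of $\exp(-|x-x'|)$. Let $F(t,t')=\exp(-|\Gamma(t)-\Gamma(t')|)$. For $h\in C_c^\infty(I)$, the Cauchy--Schwarz inequality gives
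\[
\Big|\int h'\,(v\circ\Gamma)\,dt\Big|^2\le C\|v\|^2\iint h'(t)h'(t')F(t,t')\,dt\,dt' .
\]
By \eqref{eq:chord}, $\partial_tF=-\sgn(t-t')\,F\,e(t,t')\cdot\Gamma'(t)$. Hence $\partial_{t'}\partial_tF$ is $2|\Gamma'(t)|\delta(t-t')$ plus a uniformly bounded function. After integration by parts, the double integral is at most $C\|h\|_{L^2}^2$.
\end{proof}

\begin{proposition}\label{prop:curve}
There is a nonempty open set of $\phi\in E^2$ for which the restriction of $\mu_\phi$ to some $C^{1,1}$ curve has a nonzero absolutely continuous part with respect to arc length.
\end{proposition}
\begin{proof}
\emph{Step 1: the center of the open set.} Work in a stereographic chart $O$. Choose $g\in C_c^\infty((-1/5,1/5))$ with $g\ge0$ and $g=1$ on $I$. Let $\nu_0$ be the measure $g(t)\,dt$ on $\Sigma=[-1/4,1/4]\times\{0\}$, and let $\mu_0=\nu_0/J$. The function $p(t)=\int|t-t'|^3g(t')\,dt'$ is smooth, and $p''''=12g$. For a large constant $\Lambda$, put
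\[
U_0=|\cdot|^3*\nu_0-p(t)+\Lambda|\xi|^2 .
\]
Then $U_0\ge0$, and $U_0=0$ on $\Sigma$. Let $0\le\beta\le1$ be a smooth cutoff that equals $1$ near $\Sigma$ and is compactly supported in $O\cap\{JU_0<\lambda\}$. The function $\eta_0=\beta(\lambda-JU_0)$ takes values in $[0,\lambda]$, and $(\eta_0,\mu_0)$ satisfies \eqref{eq:cert}.

Put $\phi_0=\eta_0+G\mu_0$. It is smooth off $\Sigma$. By \eqref{eq:local}, it equals $\lambda+J(p-\Lambda|\xi|^2+G_1\mu_0)$ near $\Sigma$. Hence $\phi_0\in E^2$ and $\mu_{\phi_0}=\mu_0$.

\emph{Step 2: nearby solutions.} Fix a tube $\mathcal T=[-1/4,1/4]\times\{|\xi|\le\delta\}$ in the interior of $\{\beta=1\}$. Let $\phi$ be close to $\phi_0$ in $E^2$. Below, $C$ does not depend on $\Lambda$, and $o(1)$ refers to $\phi\to\phi_0$ with $\Lambda$ fixed.

By Lemma \ref{lem:stable}, $\eta_\phi$ is uniformly close to $\eta_0$. So $\mu_\phi$ is positive and supported in $\supp\beta$. Moreover $\nu:=J\mu_\phi\to\nu_0$ weak*, and in particular $\nu(O\setminus\mathcal T)=o(1)$. Near $\mathcal T$,
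\[
0\le U:=(\lambda-\eta_\phi)/J=|\cdot|^3*\nu-p(t)+\Lambda|\xi|^2+\psi,
\]
where $\psi=(\phi_0-\phi)/J+G_1(\mu_\phi-\mu_0)$. The function $\psi$ tends to $0$ in $H^{(d+7)/2}_{\rm loc}$, and hence in $C^3(\mathcal T)$. Thus $U\to U_0$ in $C^2(\mathcal T)$, and $\Lip(D^2U)\le C$ on $\mathcal T$.

We have $D_\xi^2U_0\ge2\Lambda$, and $\nabla_\xi U_0=0$ on $\Sigma$. So for $\phi$ close to $\phi_0$, we have $D_\xi^2U\ge\Lambda$ on $\mathcal T$, and $U(t,\cdot)$ has a unique minimum point $\gamma(t)$ in the tube, with $|\gamma(t)|<\delta$. The implicit function theorem gives $(D_\xi^2U)\gamma'=-\partial_t\nabla_\xi U$ along $\Gamma(t)=(t,\gamma(t))$. It follows that $\|\gamma\|_{C^1}=o(1)$. Subtracting this identity at two values of $t$ gives
\begin{equation}\label{eq:flat}
\Lip(\gamma')\le C/\Lambda .
\end{equation}
Since $U=0$ on $\supp\nu$, the measure $\nu|_{\mathcal T}$ is the image under $\Gamma$ of a measure $\tilde\nu$ on $[-1/4,1/4]$. The function $u:=U\circ\Gamma\ge0$ vanishes on $\supp\tilde\nu$.

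\emph{Step 3: an equation on the curve.} Along $\Gamma$ we have $\nabla_\xi U=0$ and $D^2U[\Gamma',(0,\xi)]=0$ for all $\xi$. Hence $u''=D^2U[\Gamma',\Gamma']$, which is Lipschitz. In its derivative, the term containing $\Gamma''=(0,\gamma'')$ vanishes for the same reason. By \eqref{eq:omega}, for almost every $t$,
\begin{equation}\label{eq:u3}
u'''(t)=-p'''(t)+D^3\psi(\Gamma(t))[\Gamma',\Gamma',\Gamma']
+|\Gamma'(t)|^3\int\omega\Big(e(t,t)\cdot\frac{\Gamma(t)-z}{|\Gamma(t)-z|}\Big)\,d\nu(z).
\end{equation}
We differentiate this once more on $I$, term by term.
\begin{itemize}
\item The first term has derivative $-12$.
\item The second term has a derivative of size $o(1)$ in $L^2(I)$. This follows from Lemma \ref{lem:trace}, applied to a cutoff of $D^3\psi\in H^{(d+1)/2}_{\rm loc}$.
\item Points $z\notin\mathcal T$ stay at a fixed distance from $\Gamma(I)$. They contribute a function with Lipschitz constant $o(1)$.
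\item For $z=\Gamma(t')$, the integrand is
\[
6\sgn(t-t')+\sgn(t-t')\big[\omega(e(t,t)\cdot e(t,t'))-6\big].
\]
The bracket vanishes at $t=t'$. By \eqref{eq:chord} and \eqref{eq:flat}, the second summand therefore has Lipschitz constant at most $C/\Lambda$ in $t$. So does the factor $|\Gamma'|^3$.
\end{itemize}
Thus $u'''$ has bounded variation on $I$, and
\begin{equation}\label{eq:u4}
u''''=12|\Gamma'|^3\tilde\nu+(\mathcal E-12)\,dt,\qquad\|\mathcal E\|_{L^1(I)}\le C/\Lambda+o(1).
\end{equation}
We fix $\Lambda$, and then a neighborhood of $\phi_0$, so that $\|\mathcal E\|_{L^1(I)}<1/2$. Since $\tilde\nu\to g\,dt$, we may also assume that $\supp\tilde\nu$ contains points $t_-<t_+$ of $I$ with $t_+-t_-\ge1/8$.

\emph{Step 4: $\tilde\nu$ is not singular.} Suppose that $\tilde\nu$ is singular with respect to Lebesgue measure. By \eqref{eq:u4}, the pointwise derivative of $u'''$ is then $\mathcal E-12$ almost everywhere. The derivative of a function of bounded variation vanishes almost everywhere on its zero set. Applying this to $u,u',u'',u'''$ in turn, we get $\mathcal E=12$ almost everywhere on $\{u=0\}\cap I$.

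Now let $(a,b)$ be a component of $[t_-,t_+]\setminus\{u=0\}$, and put $w(t)=(t-a)^2(b-t)^2$. On $(a,b)$ we have $u''''=\mathcal E-12$, and $u=u'=0$ at both endpoints. Four integrations by parts give
\[
\int_a^bw\,(\mathcal E-12)\,dt=24\int_a^bu\,dt\ge0 .
\]
Since $\int_a^bw=(b-a)^5/30$ and $w\le(b-a)^4/16$, we obtain $\int_a^b|\mathcal E|\ge6(b-a)$. Adding the zero set and all the components gives $\|\mathcal E\|_{L^1(I)}\ge6(t_+-t_-)\ge3/4$, a contradiction.
\end{proof}

\subsection{The three regimes}
We can now state the main theorem. Recall that $Y^s$ consists of the targets in $H^s(\Sd)$ orthogonal to the linear functions, and that $f_y=A\mu_y$ minimizes \eqref{eq:risk}.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $\lambda>0$ and $s\ge0$.
\begin{enumerate}
\item If $s\le1/2$, then for a residual set of $y\in Y^s$, the measure $\mu_y$ has no atom and its support has Hausdorff dimension zero.
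\item If $1/2<s<2$, then for an open dense set of $y\in Y^s$, the function $Ay$ is nondegenerate and $f_y$ is a finite network.
\item If $s\ge2$, there is an open subset of $Y^s$, containing polynomials, on which $\mu_y$ has a nonzero part that is absolutely continuous with respect to arc length on a $C^{1,1}$ curve.
\end{enumerate}
Consequently, the set of $y\in Y^s$ for which $f_y$ is a finite network is dense if and only if $s<2$. It is residual if and only if $1/2<s<2$.
\end{theorem}
\begin{proof}
The map \eqref{eq:onto} is continuous and open, so preimages of open dense sets are open and dense. Parts (1) and (2) therefore follow from Propositions \ref{prop:rough} and \ref{prop:dense}. Proposition \ref{prop:curve} gives a nonempty open subset of $Y^2$. It contains polynomials, since they are dense in $Y^2$. Its intersection with $Y^s$ proves (3).

For $s\le1/2$, density follows from density in $Y^1$. Finally, \eqref{eq:cert} shows that $\mu_y\ne0$ exactly on the nonempty open set $\{\|Ay\|_\infty>\lambda\}$. By (1), the targets in this set with a finite solution are meager when $s\le1/2$.
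\end{proof}

\begin{remark}
Orthogonality to the linear functions was used only to reduce the problem to even measures. The theorem therefore holds on all of $H^s(\Sd)$ for the activation $|t|$. It also holds on all of $H^s(\Sd)$ for the even part of the solution when an unpenalized linear term is added to the ReLU network.
\end{remark}

\section{Application}

\subsection{Summands needed by general solutions}
Sums of RKBSs below are the $\ell^1$-sums of \citet[Proposition 3.7]{shin2024}. Let $\mathcal D=\sum_{w\in\Sd}\LL(\delta_w)$. It consists of the functions $A\nu$ with $\nu$ purely atomic, that is, the networks of countable width.

\begin{proposition}\label{prop:summands}
\begin{enumerate}
\item Let $0\le s\le1/2$, and let $\pi_1,\pi_2,\dots$ be probability measures on $\Sd$. For a residual set of $y\in Y^s$, either $f_y=0$ or $f_y\notin\mathcal D+\sum_i\LL(\pi_i)$.
\item Let $1/2<s<2$. For an open dense set of $y\in Y^s$, there is a finite sum $\mathcal B=\sum_{j=1}^N\LL(\delta_{w_j})$ such that $\frac12\|f-y\|^2+\lambda\|f\|_{\mathcal B}$ has the same minimum and the same minimizer on $\mathcal B$ as \eqref{eq:risk} has on $\F$.
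\item Let $s\ge2$. On a nonempty open subset of $Y^s$ we have $f_y\notin\mathcal D$. If $d\ge2$, we also have $f_y\notin\mathcal D+\LL(\tau)$ there.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), let $\pi$ be the image of $\sum_i2^{-i}\pi_i$ on $\PP$. If $f_y$ lies in the given space, Proposition \ref{prop:cert} shows that $\mu_y$ is an atomic measure plus a measure that is absolutely continuous with respect to $\pi$. For the residual set given by Proposition \ref{prop:rough}, this forces $\mu_y=0$. Part (3) follows in the same way from Theorem \ref{thm:main}(3), since a $C^{1,1}$ curve is $\tau$-null for $d\ge2$.

For (2), let $w_1,\dots,w_N$ be the support of the even measure $\mu_y$ on $\Sd$. The norm of $\mathcal B$ dominates that of $\F$, and the two norms agree at $f_y$.
\end{proof}

Part (2) extends the discretized problem of \citet[Theorem 5.12]{shin2024} to typical population risks in our setting. Parts (1) and (3) show that the range of $s$ cannot be enlarged, even if countable width is allowed.

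\subsection{Training with weight decay}
For $N\ge1$, let
\[
v_N(y)=\min_{a_j\in\R,\ w_j\in\R^{d+1}}\ \frac12\Big\|\sum_{j=1}^Na_j\max(x\cdot w_j,0)-y\Big\|_{L^2(\tau)}^2+\frac\lambda2\sum_{j=1}^N\big(a_j^2+|w_j|^2\big).
\]

\begin{proposition}
Let $s\ge0$. The sequence $(v_N(y))_N$ is eventually constant for a residual set of $y\in Y^s$ if and only if $1/2<s<2$. For $s\ge2$, there is a nonempty open subset of $Y^s$ on which it decreases strictly infinitely often.
\end{proposition}
\begin{proof}
Rescaling each neuron turns the penalty into $\lambda\sum_j|a_j|$ with $w_j\in\Sd$, as observed by \citet{neyshabur2015}. Finitely supported measures are weak* dense in each ball of $\mathcal M(\Sd)$. Hence $v_N(y)$ decreases to the minimum of \eqref{eq:risk}. By Proposition \ref{prop:cert}, it reaches this value if and only if $f_y$ is a finite network. Now apply Theorem \ref{thm:main}.
\end{proof}

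\section{Conclusion and Future Work}
For ReLU networks with uniform spherical inputs, the squared loss and targets without a linear component, the representer theorem holds for a typical population risk exactly when the Sobolev smoothness lies in $(1/2,2)$. Below this range, typical nonzero solutions escape the Dirac summands together with any prescribed countable family of further summands. Above it, a curve of neurons can survive every small perturbation of the target.

Our proof gives no bound on the width of a typical solution, and it says nothing about targets drawn from a probability distribution. We have also not treated other input distributions, or ReLU targets with a linear component in the absence of a free linear term. These are natural next questions.

\end{document}
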